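# Exact Rectified Autoencoder Networks for Sequences, Trees and Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear autoencoder network reconstructs a dataset of sequences or trees exactly when its state dimension equals the rank of the unfolded data matrix. This rank can be exponential in the size of the largest tree. We keep the one-layer encoder, the one-layer decoder and the exact inversion of every encoding step, but let the state units be rectifiers. For trees of fixed out-degree we give an explicit solution whose dimension is optimal up to a constant factor, for all tree shapes and almost all real labellings. A single network with $O(k\ell)$ units handles all such trees with at most $\ell$ nodes and labels in $[0,1]^k$. For directed graphs with ordered edges and fixed out-degree, cycles included, $O(\sqrt{nk})$ units reconstruct $n$ vertices with labels in $\mathbb R^k$, $k\le n$, up to merging vertices that have the same unfolding. Exact real arithmetic is assumed.

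## 1 Introduction

Recursive autoencoders [Pollack, 1990] represent a structure by a vector of fixed dimension. The encoder combines the label of a node with the states of its children, and the decoder undoes this step. A basic question is how large the state must be if nothing is to be lost.

For linear networks the answer is due to Sperduti [2006; 2013]. Let $\Xi$ be the matrix whose rows are the unfolded substructures of a dataset of sequences or trees. Its singular value decomposition yields an exact autoencoder of dimension $\operatorname{rank}\Xi$. This solution has since been used to pre-train recurrent networks [Pasa and Sperduti, 2014] and as a memory module [Bacciu *et al.*, 2018; Carta *et al.*, 2020], with the same dimension for exact reconstruction. No linear decoder can do better, and the rank is often large. It equals the length of a single generic sequence, and for trees it can equal the number of distinct paths times the label dimension. Sperduti [2013] leaves open both the use of nonlinear units and the direct treatment of graphs with confluent edges and cycles.

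Here we address both questions. With rectifier units, we determine the least state dimension for any generically labelled dataset of trees, up to a factor depending only on the out-degree. The answer depends on the sizes of the trees and not on their shapes, so the combinatorial growth in the number of paths disappears. We also give an exact solution for cyclic graphs, with an encoder that converges from every initial state.

Earlier size bounds for nonlinear networks concern related tasks. Hammer [2002] studies the resources needed to encode and decode trees. Gori *et al.* [1999] simulate tree automata with several layers per step, and Hewitt *et al.* [2020] keep a bounded stack of discrete symbols in a recurrent state. Yun *et al.* [2019] show that feedforward networks with two hidden layers of width $O(\sqrt{nk})$ memorize $n$ vectors in $\mathbb R^k$. Our setting allows only one layer per step, and the decoder must regenerate every coordinate that the encoder produced, including its intermediate results.

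We borrow several devices. Lemma 2 is a version of the spline construction of Daubechies *et al.* [2022]. Merging blocks according to the binary digits of their sizes comes from binomial queues and the logarithmic method [Vuillemin, 1978; Bentley and Saxe, 1980]. Spreading a computation over consecutive steps is pipelining [Leiserson and Saxe, 1991]. For graphs we use the state equivalences of Moore [1956], and a contractive encoder as in [Scarselli *et al.*, 2009].

We first collect some tools for vectors (Section 2.1). We then treat sequences (Section 2.2), trees (Section 2.3) and graphs (Section 2.4). Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Rectified Autoencoder Networks for Vectors and Structures

Each node $u$ has a label $x_u\in\mathbb R^k$ and ordered children $u1,\dots,ub$, any of which may be *nil*. Sequences are the case $b=1$. For a word $w$ over $\{1,\dots,b\}$, we write $uw$ for the node reached from $u$ along $w$, or nil if there is none. Every quantity attached to nil is zero. Row $u$ of $\Xi$ lists the labels $x_{uw}$ for all $w$.

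Let $\sigma(t)=\max(t,0)$, applied entrywise. A *rectified autoencoder* of dimension $p$ has states $y_u\in\mathbb R^p$ given by

$$y_u=\sigma\Big(Ax_u+\sum_{c=1}^b B_c\,y_{uc}+a\Big).\tag{1}$$

It is *exact* on a dataset if, at every node $u$,

$$x_u=C_0y_u,\qquad y_{uc}=\sigma(C_cy_u)\quad(c=1,\dots,b).\tag{2}$$

Dropping $\sigma$ and $a$ gives the model of [Sperduti, 2013]. Any linear solution becomes a rectified one of twice the dimension by storing $\sigma(y_u)$ and $\sigma(-y_u)$.

Let $n$ be the total number of nodes. By passing to the span of the labels, we may assume $k\le n$.

**Theorem 1** *(Datasets of Trees).* Consider $b$-ary trees with $n_1,\dots,n_N$ nodes and labels in $\mathbb R^k$, where $k\le n=\sum_i n_i$. Let $\rho$ be the positive solution of

$$\sum_{i=1}^N\max(kn_i-\rho,\,0)=\rho^2.\tag{3}$$

1. For every labelling there is an exact rectified autoencoder with $p\le3\rho+6$ if $b=1$, and with $p\le77b^8\rho$ if $b\ge2$.
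2. For every choice of shapes and Lebesgue-almost every labelling, every exact rectified autoencoder has $p\ge\rho/\sqrt{b+1}$.

Eq. (3) implies $\rho\le\min(\sqrt{nk},\,k\max_i n_i)$.

**Theorem 2** *(All Trees of Bounded Size).* Let $b\ge2$. One rectified autoencoder with $p\le38b^8k\ell$ is exact on all $b$-ary trees with at most $\ell$ nodes and labels in $[0,1]^k$. Any rectified autoencoder with this property has $p\ge k\ell$. With a linear decoder, $p\ge k(b^\ell-1)/(b-1)$ is necessary.

In a *positional graph*, each of the $b$ children of a vertex is nil or an arbitrary vertex. The *unfolding* of $u$ records, for every word $w$, whether $uw$ is nil and what its label is. A dataset of graphs is regarded as their disjoint union.

**Theorem 3** *(Graphs).* Every positional graph with $n$ vertices and labels in $\mathbb R^k$, $k\le n$, has an exact rectified autoencoder with $p\le30b^3\sqrt{nk}$. Eq. (1) has a unique solution, to which synchronous iteration converges from any initial states. Two vertices receive the same state if and only if they have the same unfolding.

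Conversely, if all vertices are reachable from one vertex, then for almost every labelling eq. (2) requires $p\ge\sqrt{nk/(b+2)}$.

### 2.1 Vectors

In each construction we first prescribe the states and then show that suitable weights exist. A quantity depending on $u$ is *visible to the encoder* if it is an affine function of $(x_u,y_{u1},\dots,y_{ub})$. It is *visible to the decoder* if it is a linear function of $y_u$. In both cases the coefficients must not depend on $u$. We have to check three things:

- each entry of $y_u$ is $\sigma$ of a quantity visible to the encoder;
- each entry of $y_{uc}$ is $\sigma$ of a quantity visible to the decoder;
- $x_u$ is visible to the decoder.

The constant $1$ will always be visible to the decoder. Hence $y_u\ne0$ unless $u$ is nil, so decoding also recovers the shape. It also follows that a translation of the labels can be absorbed into $a$ and $C_0$. **In the constructions we therefore take all labels to be nonnegative.**

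A visible nonnegative quantity can be copied, since $\sigma$ leaves it unchanged. Units can also be switched off. If $\alpha$ and $g$ are visible, $g\in\{0,1\}$, and $M$ is an upper bound for $\alpha$ on the data, then

$$g\,\sigma(\alpha)=\sigma\big(\alpha-M(1-g)\big).\tag{4}$$

We use this identity whenever a unit is multiplied by a visible indicator.

**Lemma 1** *(Table Lookup).*

1. Given finitely many distinct nonnegative vectors $d$, there is $\lambda\ge0$ such that the numbers $1+\lambda^{\mathsf T}d$ are distinct.
2. Given $0=t_0<t_1<\dots<t_Q$, put $R(t)=(\sigma(t-t_{j-1}))_{j=1}^Q$. Then $R(0)=0$, and every function on $\{t_0,\dots,t_Q\}$ that vanishes at $0$ is a linear function of $R(t)$.

*Proof:* For the first part take $\lambda=(1,z,z^2,\dots)$, where $z>0$ avoids the roots of finitely many nonzero polynomials. For the second, the matrix $[R(t_1)\cdots R(t_Q)]$ is triangular with positive diagonal. ■

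For graphs we also need to control a table between its entries.

**Lemma 2** *(Splines).* Let $f:\mathbb R\to\mathbb R^\kappa$ be continuous and piecewise affine with at most $\nu$ knots, all positive, and let $f$ vanish to the left of its first knot. For every integer $Q\ge1$ there are

- a vector $F(t)$ of at most $2Q$ entries of the form $\sigma(t-\tau_j)$, and
- a vector $H(t)$ of at most $2\kappa\lceil\nu/Q\rceil$ entries, each $\sigma$ of an affine function of $F(t)$,

such that $F(0)=0$, $H(0)=0$, and $f(t)$ is a linear function of $(F(t),H(t))$ on all of $\mathbb R$.

*Proof:* Divide the knots into at most $Q$ consecutive groups of size at most $\lceil\nu/Q\rceil$. Enclose group $g$ in the interior of a closed interval $I_g\subset(0,\infty)$, with the intervals disjoint. Let $\tau_1<\tau_2<\cdots$ be their endpoints. The affine functions of $F$ are the continuous piecewise affine functions that are constant to the left of $\tau_1$ and have knots only among the $\tau_j$.

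Fix a coordinate of $f$, and let $\delta_{g,h}$ be the jump of its slope at the $h$-th knot $t_{g,h}$ of group $g$. Define

$$\varphi_h^\pm(t)=(-1)^{g+1}\,\sigma(\pm\delta_{g,h})\,(t-t_{g,h})\qquad(t\in I_g),$$

with value zero if the group has no $h$-th knot. Extend $\varphi_h^\pm$ affinely across the gaps and by constants at both ends. It is then an affine function of $F$. It is nonpositive to the left of $\tau_1$, and the alternating factor prevents it from changing sign within a gap.

Thus $\sigma(\varphi_h^\pm)$ has slope jump $\sigma(\pm\delta_{g,h})$ at each $t_{g,h}$, and its other knots are among the $\tau_j$. Subtract $\sum_h\big(\sigma(\varphi_h^+)-\sigma(\varphi_h^-)\big)$ from the chosen coordinate of $f$. The remainder vanishes to the left of $\tau_1$ and has knots only among the $\tau_j$, so it is linear in $F$. Let $H$ collect the functions $\sigma(\varphi_h^\pm)$ for all coordinates. ■

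Finally, we record two consequences of eq. (3):

$$\rho>k/2,\qquad\text{and}\qquad\sum_i\lfloor n_i/m\rfloor\le\rho\quad\text{whenever }km\ge2\rho.\tag{5}$$

If $\rho\le k/2$, then eq. (3) would give $\rho^2\ge kn/2\ge k^2/2$, a contradiction. For the second claim, $n_i\ge m$ implies $kn_i\ge2\rho$, so $n_i/m\le kn_i/(2\rho)\le(kn_i-\rho)/\rho$. Summing over these $i$ and using eq. (3) gives the bound.

### 2.2 Sequences

Consider a sequence $x_1,x_2,\dots$ of the dataset. The child of node $t$ is $t-1$, and node $0$ is nil. We keep the recent labels in a shift register. When the register fills up, its contents become an entry of a table held in the weights, and the state keeps only a pointer to that entry.

Let $m=\lceil2\rho/k\rceil\ge2$ and $r_t=t\bmod m$. A node $t>0$ is a *checkpoint* if $r_t=0$, and is *ordinary* otherwise. The register is

$$X_t=(x_t,x_{t-1},\dots,x_{t-r_t+1},0,\dots,0)\in\mathbb R^{k(m-1)},$$

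and is zero at checkpoints.

Visit the checkpoints of the dataset, each sequence from its beginning. Give checkpoint $t$ the *key* $d_t=(x_t,X_{t-1},\iota_{t-m})$. Let $\iota_t\in\{1,\dots,Q\}$ number the distinct keys in order of first appearance. By eq. (5), $Q\le\rho$.

Next choose $\lambda$ as in Lemma 1, put $\theta_t=1+\lambda^{\mathsf T}d_t$, and let $R$ be the map of Lemma 1 for these $Q$ values. At ordinary nodes put $\iota_t=\theta_t=0$. The state is $y_t=(K_t,X_t,P_t,R_t)$, where

$$K_t=\big(\sigma(r_t-j)\big)_{j=0,1,2,m-2},\qquad R_t=R(\theta_t).$$

The pointer $P_t$ is $(\iota_{t-r_t},\theta_{t-r_t})$ at ordinary nodes and zero at checkpoints.

*Encoding.* The indicator that $t$ is a checkpoint is $g=\sigma(r_{t-1}-(m-2))$, which is visible. The pair $(\iota_{t-1},\theta_{t-1})$ is linear in $R_{t-1}$ by Lemma 1. Let $X'_{t-1}$ be $X_{t-1}$ without its last block, and let $P^{1},P^{2}$ denote the entries of $P$. Then

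$$
\begin{aligned}
K_t&=(1-g)\big(\sigma(r_{t-1}+1-j)\big)_j, & X_t&=(1-g)(x_t,X'_{t-1}),\\
P_t&=(1-g)\big(P_{t-1}+(\iota_{t-1},\theta_{t-1})\big), & R_t&=g\,R\big(1+\lambda^{\mathsf T}(x_t,X_{t-1},P^{1}_{t-1})\big).
\end{aligned}
$$

By eq. (4), these formulas have the form of eq. (1).

*Decoding.* First let $t$ be ordinary. Then $\sigma(r_t)-\sigma(r_t-1)=1$, and $h=\sigma(r_t-1)-\sigma(r_t-2)$ is the indicator of $r_t\ge2$. The label $x_t$ is the first block of $X_t$, and $X_{t-1}$ is $X_t$ shifted back by one block. Moreover,

$$K_{t-1}=\big(\sigma(r_t-1-j)\big)_j,\qquad P_{t-1}=hP_t,\qquad R_{t-1}=(1-h)R(P^{2}_t).$$

These formulas define the columns of $C_0$ and $C_1$ that act on $(K_t,X_t,P_t)$.

At a checkpoint, $y_t=(0,0,0,R_t)$. The pair $(x_t,y_{t-1})$ is determined by the key, because $\iota_{t-m}$ determines $\theta_{t-m}$. Lemma 1 therefore supplies the columns that act on $R_t$, and also makes the constant $1$ visible. These columns have no effect at ordinary nodes, where $R_t=0$.

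The dimension is $4+k(m-1)+2+Q\le3\rho+6$. This proves Theorem 1(1) for $b=1$. ■

### 2.3 Trees

Now let $b\ge2$. A node must merge the registers of its children, whose lengths vary. Concatenating them directly would use one unit for each pair of source and target positions, which is quadratic in the register length. We show that linearly many units suffice.

**Merging stores.** Let $m=2^J\ge2$. A *store* of size $r<m$ consists of blocks $0,\dots,J-1$, where block $i$ has room for $2^i$ records. Block $i$ is full if the binary digit $\mathrm{bit}_i(r)$ is $1$, and is zero otherwise.

As an example, let us merge stores of sizes $1,3,3$ into a store of size $7$. The two blocks of length $2$ fill the target block of length $4$. Two of the three single records fill the block of length $2$, and the third fills the block of length $1$.

In general, take stores of sizes $q_0,\dots,q_b$ with sum $r<m$. Lay their full blocks along $[0,r)$ in order of decreasing length, breaking ties by the index of the store. Block $i$ of store $c$, if full, ends at

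$$E_{c,i}=\sum_{c'=0}^b\big(q_{c'}-(q_{c'}\bmod2^{i+1})\big)+2^i\sum_{c'\le c}\mathrm{bit}_i(q_{c'}).$$

Lay out the full target blocks in the same way, so that block $j$ ends at $r-(r\bmod2^j)$.

A *route* is a tuple $e=(c,i,j,o)$ of integers with

$$0\le c\le b,\qquad0\le i\le j<J,\qquad0\le o\le2b,\qquad o<2^{j-i}.$$

Its *length* is $2^i$ and its *source* is block $i$ of store $c$. Its *destination* is the segment of length $2^i$ in target block $j$ that ends $o2^i$ places before the end of that block. The route is *active* if

$$\mathrm{bit}_i(q_c)=\mathrm{bit}_j(r)=1\quad\text{and}\quad E_{c,i}+o2^i=r-(r\bmod2^j).\tag{6}$$

**Lemma 3** *(Routing).* Each full source block has exactly one active route. The destinations of the active routes partition the full target blocks. The total length of all routes is at most $8b^2m$.

*Proof:* A source block of length $2^i$ starts at a multiple of $2^i$, so it occupies a dyadic subinterval of $[0,r)$. The full target blocks occupy the maximal dyadic subintervals. Hence the source block lies in exactly one target block $j\ge i$, and ends $o2^i$ places before its end for some integer $0\le o<2^{j-i}$.

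The source block is followed by at most $b$ blocks of the same length and at most $b+1$ blocks of each smaller length. Their total length is less than $(2b+1)2^i$, so $o\le2b$. Eq. (6) describes exactly this placement, which proves the first two claims. The total length of the routes is at most

$$(b+1)(2b+1)\sum_{i<J}2^i(J-i)<2(b+1)(2b+1)m\le8b^2m.\qquad■$$

**Checkpoints and control.** Define, from the leaves upward,

$$s_u=1+\sum_{c=1}^b r_{uc},\qquad r_u=\begin{cases}s_u&\text{if }s_u<m\quad(u\text{ is ordinary}),\\0&\text{if }s_u\ge m\quad(u\text{ is a checkpoint}).\end{cases}$$

The number $s_u$ counts $u$ together with the descendants reached from it through ordinary nodes only. These sets are disjoint for distinct checkpoints. Hence tree $i$ has at most $\lfloor n_i/m\rfloor$ checkpoints.

Put $K_u=(\sigma(s_u-j))_{0\le j<bm}$. Since $s_u\le bm$, Lemma 1 shows that every function of $s_u$ is affine in $K_u$. This includes $r_u$ and the indicators that $u$ is nil or a checkpoint.

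For a node $u$, take $q_0=1$ and $q_c=r_{uc}$. For each route $e=(c,i,j,o)$ define the integer

$$\Delta_e=3\big(r_u-(r_u\bmod2^j)-E_{c,i}-o2^i\big)+\big(1-\mathrm{bit}_i(q_c)\big)+\big(1-\mathrm{bit}_j(r_u)\big).$$

It vanishes exactly when $u$ is ordinary and $e$ is active. It is a sum of terms, each depending on only one of $s_u,s_{u1},\dots,s_{ub}$. It is therefore affine in $(K_u,K_{u1},\dots,K_{ub})$.

Let $G_u$ list $\sigma(\Delta_e+1)$, $\sigma(\Delta_e)$ and $\sigma(\Delta_e-1)$ for all routes, with $G_{\rm nil}=0$. The indicator of $\Delta_e=0$ is

$$\gamma_e(u)=\sigma(\Delta_e+1)-2\sigma(\Delta_e)+\sigma(\Delta_e-1),$$

which is linear in $G_u$.

**Data.** The *record* of a node is

$$\omega_u=\big(x_u,\ (s_{uw})_{|w|=4},\ (\iota_{uc},\theta_{uc})_{c=1}^b\big)\in\mathbb R^\kappa,\qquad\kappa=k+b^4+2b.$$

The pointers $\iota,\theta$ are zero except at checkpoints, where they are defined below. The sizes $s_{uw}$ will let the decoder prepare its routes in advance.

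At an ordinary node, let $Z_u$ be the store obtained by merging the one-record store $\omega_u$ with $Z_{u1},\dots,Z_{ub}$. Let $W_u$ list, for every route $e$, its source block multiplied by $\gamma_e(u)$. At a checkpoint put $Z_u=0$ and $W_u=0$.

The key $d_u$ of a node is $(\omega_u,Z_{u1},\dots,Z_{ub})$ with the $\theta$-entries of all records removed. Visit children before parents, and let $\iota_u\in\{1,\dots,Q\}$ number the distinct keys of checkpoints in order of first appearance. This is well defined, because $d_u$ involves only the numbers $\iota$ of proper descendants.

Afterwards, choose $\lambda$ by Lemma 1 and put $\theta_u=1+\lambda^{\mathsf T}d_u$ at checkpoints. Let $R$ be the corresponding map of Lemma 1, and put $R_u=R(\theta_u)$ at all nodes. Each $\theta$-entry of a record is determined by the accompanying $\iota$-entry. Hence, at a checkpoint, $\theta_u$ determines all of $(\omega_u,Z_{u1},\dots,Z_{ub})$.

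The following facts hold for every $v$, including nil, with linear maps that do not depend on $v$.

- **(a)** $Z_v$ is linear in $W_v$, and $(\iota_v,\theta_v)$ is linear in $R_v$.
- **(b)** $\omega_v$ and $Z_{v1},\dots,Z_{vb}$ are linear in $(W_v,R_v)$.
- **(c)** The part of $W_v$ belonging to route $e$ equals $\gamma_e(v)$ times the source of $e$. It also equals $\gamma_e(v)$ times the destination of $e$ in $Z_v$.

For (a), add the contents of each route into its destination, and apply Lemma 1 to the pointers. For (b), add the contents of each route back into its source. By Lemma 3 this gives the right answer at ordinary nodes, and it gives zero at checkpoints. Then add the linear function of $R_v$ that Lemma 1 provides for checkpoints, which vanishes elsewhere. Fact (c) follows from Lemma 3.

**The state.** Since each step has only one layer, we compute $K$, $G$ and $(W,R)$ at successive levels of the tree. Put

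$$y_u=\Big((K_{uw})_{|w|\le5},\ (G_{uw})_{1\le|w|\le3},\ (x_{uw})_{|w|\le1},\ (W_{uw},R_{uw})_{|w|=2}\Big).$$

All entries are nonnegative, and the constant $1$ is linear in $K_u$. The table shows at which depths below $u$ each quantity is held.

| | $K$ | $G$ | $x$ | $W,R$ |
|---|---|---|---|---|
| in $y_u$ | 0–5 | 1–3 | 0–1 | 2 |
| in $y_{u1},\dots,y_{ub}$ | 1–6 | 2–4 | 1–2 | 3 |

Entries that occur in both rows are copied in either direction. It remains to produce the others.

*Encoding.*

- The label $x_u$ is an input.
- The size $s_u=1+\sum_c r_{uc}$ is visible, which gives $K_u$.
- For $v$ at depth 1, $K_v$ and all $K_{vc}$ are visible. This gives $G_v$, switched off by eq. (4) when $v$ is nil.
- For $v$ at depth 2, the label $x_v$ and the sizes at depth 6 are visible. By (a), so are $\iota_{vc}$, $\theta_{vc}$ and $Z_{vc}$. Hence $\omega_v$ and $d_v$ are visible. The indicators $\gamma_e(v)$ are visible through $G_v$, so (c) and eq. (4) give $W_v$. Finally, $R_v$ is $R(1+\lambda^{\mathsf T}d_v)$ multiplied by the visible indicator that $v$ is a checkpoint.

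*Decoding.* The label $x_u$ is part of $y_u$. By (b), the records at depth 2 and the stores at depth 3 are visible.

- These records contain the labels at depth 2.
- They contain the sizes at depth 6, which give $K$ at depth 6.
- They contain the values $\theta$ at depth 3, which give $R$ at depth 3.
- The vectors $K$ at depths 4 and 5 give $G$ at depth 4, switched off at nil.
- The vectors $G$ and the stores at depth 3 give $W$ at depth 3, by (c) and eq. (4).

Thus eqs. (1) and (2) hold.

**Dimension.** There are at most $8b^2m$ routes, and $\kappa\le\frac32b^4k$. Therefore

$$
\begin{aligned}
p&\le2b^5\cdot bm+2b^3\cdot24b^2m+(b+1)k+b^2(8b^2m\kappa+Q)\\
&\le19b^8km+b^2Q.
\end{aligned}\tag{7}
$$

For Theorem 1, let $m$ be the least power of two with $km\ge2\rho$. By eq. (5), we have $m\ge2$, $km<4\rho$ and $Q\le\rho$. Hence $p\le77b^8\rho$.

For Theorem 2, let $m$ be the least power of two greater than $\ell$, so that $m\le2\ell$. There are no checkpoints, and no table is needed. The data then enter the weights only through the constants $M$ of eq. (4). These can be chosen once for all the trees, because all visible quantities are bounded. Eq. (7) gives $p\le38b^8k\ell$. ■

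### 2.4 Graphs

In a cyclic graph there is no order in which children precede parents. Instead, we identify each unfolding by a real number obtained as the fixed point of a contraction.

Let $\chi_v=1$ for every vertex $v$, and put $z_v=\big(x_v,(\chi_{vc},x_{vc})_{c=1}^b\big)$. Choose $\lambda$ by Lemma 1 to separate the distinct vectors $z_v$.

Let $D$ be large enough that any two distinct unfoldings in the graph differ at depth at most $D$. Let $\pi_j(v)\in\{1,\dots,n\}$ number the distinct unfoldings truncated at depth $j$, with $\pi_j({\rm nil})=0$. Assign distinct powers $\beta_w$ of $n+1$ to the words $w$ of length 2. For $\varepsilon>0$ define

$$\eta_v=\sum_{j=0}^D\varepsilon^j\pi_j(v),\qquad\theta_v=1+\lambda^{\mathsf T}z_v+\varepsilon\sum_{|w|=2}\beta_w\,\eta_{vw}.\tag{8}$$

Both numbers depend only on the unfolding of $v$, and $\theta_v\ge1$.

**Lemma 4** *(Separation).* If vertices $v$ and $v'$ have different unfoldings, then $\theta_v\ne\theta_{v'}$ for all sufficiently small $\varepsilon>0$, and $|\eta_v-\eta_{v'}|/|\theta_v-\theta_{v'}|$ stays bounded as $\varepsilon\to0$.

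*Proof:* Both differences are polynomials in $\varepsilon$. Let $j$ be the first depth at which the unfoldings differ. Then $\eta_v-\eta_{v'}$ is divisible by $\varepsilon^j$.

If $j\le1$, then $z_v\ne z_{v'}$, so $\theta_v-\theta_{v'}$ has a nonzero constant term. If $j\ge2$, then $\pi_{j-2}(vw)\ne\pi_{j-2}(v'w)$ for some word $w$ of length 2. By uniqueness of expansions in base $n+1$, the coefficient of $\varepsilon^{j-1}$ in $\theta_v-\theta_{v'}$ is nonzero. In both cases $\theta_v-\theta_{v'}$ is a nonzero polynomial that vanishes at $0$ to order at most $j$. ■

For small $\varepsilon$ we can therefore define a function $f$ by $f(t)=0$ for $t\le1/2$ and

$$f(\theta_v)=\big(\eta_v,\ \chi_v,\ x_v,\ (\theta_{vw})_{|w|=2}\big),$$

interpolating affinely between these points and continuing by a constant after the last. The displayed identity also holds at nil. By Lemma 4 and $\theta_v\ge1$, the Lipschitz constant $\Lambda$ of the first coordinate $f_1$ stays bounded as $\varepsilon\to0$. Fix $\varepsilon$ so small that

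$$\varepsilon\Lambda\sum_{|w|=2}\beta_w\le\tfrac12.\tag{9}$$

Apply Lemma 2 to $f$, with $\nu=n+1$, $\kappa=k+b^2+2$ and $Q=\lceil\sqrt{nk}\rceil$. The state is

$$y_u=\Big(\chi_u,\ x_u,\ \big(F(\theta_{uw})\big)_{|w|\le2},\ \big(H(\theta_{uc})\big)_{c=1}^b\Big).$$

*Decoding.* The vector $f(\theta_{uc})$ is linear in $y_u$. It gives $\chi_{uc}$ and $x_{uc}$, and the numbers $\theta$ needed for $F$ at depth 3. The vectors $F$ at depths 1 and 2 are copied. The vectors $H$ at depth 2 are computed from $F$ at depth 2.

*Encoding.* The entries $\chi_u$ and $x_u$ come from the bias and the input. The states of the children contain both $F$ and $H$ at depth 2, so the numbers $\eta_{uw}=f_1(\theta_{uw})$ with $|w|=2$ are visible. By eq. (8), $\theta_u$ is visible, which gives $F(\theta_u)$. The remaining vectors $F$ are copied, and $H(\theta_{uc})$ is computed from $F(\theta_{uc})$. Thus the prescribed states satisfy eqs. (1) and (2).

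*Convergence.* Iterate this encoder synchronously from arbitrary states. Let $t_u^{(i)}$ be the scalar to which it applies $F$ at vertex $u$ in round $i\ge1$, with $t^{(i)}_{\rm nil}=0$. After round $i+1$, the state of $u$ contains $F(t^{(i)}_{uc})$ and $H(t^{(i)}_{uc})$. Since Lemma 2 holds on the whole real line,

$$t_u^{(i+2)}=1+\lambda^{\mathsf T}z_u+\varepsilon\sum_{|w|=2}\beta_w\,f_1\big(t^{(i)}_{uw}\big).$$

By eq. (9), this map is a contraction in the maximum norm. By eq. (8), its fixed point is $\theta$. Hence $t^{(i)}\to\theta$.

From round 3 onward, the states are continuous functions of the last three vectors $t^{(i)}$, so they converge to the prescribed states. Any solution of eq. (1) is left unchanged by the iteration, so the solution is unique.

The state $y_u$ depends only on the unfolding of $u$, and the decoder recovers that unfolding from $y_u$. Thus two states coincide exactly when the unfoldings do. Finally, $k\le n$ gives $Q\le2\sqrt{nk}$ and $\lceil(n+1)/Q\rceil\le2\sqrt{n/k}$. Since $\kappa\le4b^2k$,

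$$p\le1+k+2Q(1+b+b^2)+2b\kappa\lceil(n+1)/Q\rceil\le30b^3\sqrt{nk}.$$

This proves the first part of Theorem 3. ■

By decoding from $y_u$ and identifying equal states, we rebuild the part of the graph reachable from $u$, with its confluent edges and cycles. Only vertices with equal unfoldings are merged, so nothing is merged when the labels are distinct.

## 3 Lower Bounds on the State Dimension

We begin with linear decoders. If $x_u=C_0y_u$ and $y_{uc}=C_cy_u$, then

$$x_{uc_1\cdots c_j}=C_0C_{c_j}\cdots C_{c_1}y_u.$$

This remains true when the path reaches nil, because $y_{\rm nil}=0$. Each row of $\Xi$ is therefore the image of a state under one fixed linear map. Hence $p\ge\operatorname{rank}\Xi$, whatever the encoder. Any exact solution smaller than that of [Sperduti, 2013] must use a nonlinear decoder.

For rectified decoders we count parameters. We use the standard fact that a locally Lipschitz image of $\mathbb R^d$ in $\mathbb R^{d'}$ has Lebesgue measure zero when $d<d'$.

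*Proof of Theorem 1(2):* Fix the shapes, a dimension $p$, and a subset $S$ of the trees. By eq. (2), the labels of the trees in $S$ are a locally Lipschitz function of $C_0,\dots,C_b$ and the root states. These arguments comprise $kp+bp^2+p|S|$ real numbers. If this is less than $k\sum_{i\in S}n_i$, the labellings that can be reconstructed form a null set.

There are only countably many pairs $(p,S)$. Hence, for almost every labelling, every exact network satisfies

$$\sum_i\max(kn_i-p,\,0)\le kp+bp^2.$$

Since $k\le n$, almost every labelling spans $\mathbb R^k$, and then $x_u=C_0y_u$ forces $p\ge k$. For $P=\sqrt{b+1}\,p$ we obtain $\sum_i\max(kn_i-P,0)\le P^2$. The left side of eq. (3) is nonincreasing in $\rho$ and the right side is increasing, so $P\ge\rho$. ■

*Proof of the lower bounds in Theorem 2:* Fix one shape with $\ell$ nodes. Decoding along this shape is a Lipschitz map on $\mathbb R^p$ whose image contains $[0,1]^{k\ell}$. Hence $p\ge k\ell$.

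For the linear bound, take a word $w$ with $|w|<\ell$. Consider the tree consisting of the path $w$, labelled by a coordinate unit vector at its end and by zero elsewhere. The root rows of these trees are $k(b^\ell-1)/(b-1)$ distinct coordinate unit vectors, so $\operatorname{rank}\Xi$ is at least this number. ■

*Proof of the lower bound in Theorem 3:* Fix a path to each vertex from a vertex that reaches all the others. All $nk$ label entries are then a locally Lipschitz function of the decoder weights and one state. As above, for almost every labelling, $p\ge k$ and $nk\le p+kp+bp^2\le(b+2)p^2$. ■

## 4 Conclusion

The rank of the unfolded data matrix is the exact cost of linear decoding. With rectifier units, fixed out-degree and generic labels, the cost for sequences and trees is $\Theta(\rho)$, with $\rho$ given by eq. (3). The lower bound counts only decoder parameters and root states. Requiring a one-layer encoder whose every step is inverted therefore costs at most a constant factor more. Positional graphs, including cyclic ones, admit exact solutions of dimension $O(\sqrt{nk})$, which is optimal for generic labels when one vertex reaches all the others.

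Some properties of the linear solution are lost. The states are not principal components, and the decoder is not the transpose of the encoder. We have proved no robustness to noise, and the constant for trees is large, so the gain there is asymptotic. The optimal dependence on $b$ remains open, as does the least dimension for special labellings, such as those drawn from a small alphabet.
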